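# A SHORT PROOF OF UNIVERSALITY FOR SEMICONSTANT REBALANCED PORTFOLIOS

Claude

*Autonomous unpublished manuscript*

Kozat and Singer (2011) proved that a sequential investor can nearly match the best schedule, chosen in hindsight, for rebalancing to a fixed portfolio. We give a short, self-contained proof of their theorem, with the same constants and the same complexity. The investor keeps numbered accounts. At the start of period $t$, account $i$ rebalances a fraction $(i+\epsilon)/(t+\epsilon)$ of its holdings and passes it to account $i+1$. An induction shows that account $k$ always contains an explicit multiple of the holdings of each competitor that has rebalanced $k$ times. Both bounds of the theorem are estimates of this one multiple, so a single portfolio attains them together. The same induction covers proportional transaction costs.

KEY WORDS: universal portfolio, rebalancing times, transaction costs, Pólya urn.

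## 1. INTRODUCTION

An investor who pays commissions must decide when it is worth restoring a target allocation. We study this decision without any statistical model of prices. The market has $m$ stocks and is described by price relative vectors $\boldsymbol x[t]\in\mathbb R_+^m$, whose entries may vanish. A dollar held in stock $j$ during period $t$ becomes $x_j[t]$ dollars. A portfolio is a vector in $\mathbb R_+^m$ whose entries sum to one. A strategy $\hat{\boldsymbol b}$ is *sequential* if its portfolio $\hat{\boldsymbol b}[t]$ depends only on $\boldsymbol x[1],\dots,\boldsymbol x[t-1]$. From one dollar it earns $W(\boldsymbol x^n\mid\hat{\boldsymbol b})=\prod_{t=1}^n\hat{\boldsymbol b}^T[t]\boldsymbol x[t]$.

Fix a target portfolio $\boldsymbol b$. A rebalancing path $\mathcal R_{k,n}$ is a set of times $2\le t_1<\dots<t_k\le n$. The corresponding semiconstant rebalanced portfolio (SCRP) starts at $\boldsymbol b$, returns to $\boldsymbol b$ at the start of each period $t_i$, and makes no other trades. With $t_0=1$ and $t_{k+1}=n+1$, it earns

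$$W(\boldsymbol x^n\mid\boldsymbol b,\mathcal R_{k,n})=\prod_{i=1}^{k+1}\Bigg(\sum_{j=1}^m b_j\prod_{t=t_{i-1}}^{t_i-1}x_j[t]\Bigg).$$

The aim is to choose $\hat{\boldsymbol b}$, knowing neither $k$ nor $n$, so that

$$R_k[n]=\frac{\max_{\mathcal R_{k,n}}W(\boldsymbol x^n\mid\boldsymbol b,\mathcal R_{k,n})}{W(\boldsymbol x^n\mid\hat{\boldsymbol b})}\tag{1.1}$$

is small on every market sequence. We read $0/0$ as $1$. When both investors pay commissions, we write $W^c$ and $R^c_k[n]$.

Competing with hindsight by dividing capital among strategies goes back to Cover (1991). SCRPs were suggested by Helmbold et al. (1998) and Blum and Kalai (1999). Kozat and Singer (2011) proved two bounds on (1.1), and theirs is the only earlier proof we know. They mix over all $2^{n-1}$ paths, extract a portfolio from ratios of successive mixtures, and show that a transition diagram computes it. The estimates on the path weights are imported from source coding (Willems 1996; Shamir and Merhav 1999). Their two bounds come from two different weightings, and hence from two different portfolios.

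The proof below needs no sum over paths, no separate implementation argument, and no imported estimate. One recursion is both the definition and the algorithm, and one explicit product yields both bounds.

Several of its ingredients are known. Passing on a share of weight in each round, and following a single competitor through the updates, is the method of Herbster and Warmuth (1998). Singer (1998) used such transfers between investment accounts, with and without commissions. Recording the number of switches in order to learn the switching rate goes back to Willems (1996) and Volf and Willems (1998); see Koolen and de Rooij (2008, 2013) for a unified treatment. Our transfer rule belongs to that family: it is the Pólya urn rule for a $\mathrm{Beta}(\epsilon,2)$ prior on the rebalancing rate. Offsetting trades between accounts to save commissions appears in Blum and Kalai (1999) and in Kozat and Singer (2011). What we add is the choice of parameters $(\epsilon,2)$ and the short calculation showing that it gives both bounds for every $\epsilon>0$.

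## 2. SEMICONSTANT REBALANCED PORTFOLIOS

Logarithms are natural and empty products equal one. For $\epsilon>0$ and $0\le k<n$, put

$$F(n,k)=\frac{(n-k)!\,\prod_{i=0}^{k-1}(i+\epsilon)}{\prod_{t=2}^n(t+\epsilon)}.\tag{2.1}$$

THEOREM 2.1. *For every portfolio $\boldsymbol b$ and every $\epsilon>0$, there is a sequential strategy $\tilde{\boldsymbol b}$, using $O(tm)$ operations in period $t$, with the following property. For every sequence $\boldsymbol x[t]\in\mathbb R_+^m$ and all $0\le k<n$, its wealth ratio satisfies $R_k[n]\le1/F(n,k)$, and consequently*

$$\frac{\ln R_k[n]}{n}\le(k+\epsilon)\frac{\ln n}{n}+\frac1n\Big(\ln(1+\epsilon)+k\ln\frac1\epsilon\Big)\tag{2.2}$$

*and*

$$\frac{\ln R_k[n]}{n}\le\big((k+1)\epsilon+k\big)\frac{\ln(n/k)}{n}+\frac1n\Big((k+1)\ln\frac{1+\epsilon}{\epsilon}+\ln\epsilon\Big).\tag{2.3}$$

These are the bounds (2.2) and (2.3) in Theorem 2.1 of Kozat and Singer (2011). The second is vacuous when $k=0$. The strategy does not depend on $k$, $n$, or the competing path.

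To include commissions, we describe an investor by a *holdings vector* $\boldsymbol g\in\mathbb R_+^m$, which lists the dollars held in each stock. Write $|\boldsymbol g|=\sum_jg_j$. Period $t$ turns $\boldsymbol g$ into the entrywise product $\boldsymbol x[t]\circ\boldsymbol g$. Inequalities between vectors are also entrywise.

Selling a dollar's worth of stock yields $1-c_{\rm sell}\in[0,1]$, and buying a dollar's worth costs $1+c_{\rm buy}\ge1$. The net cash needed to change the holdings by $\boldsymbol z$ is therefore

$$\phi(\boldsymbol z)=\sum_{j=1}^m\max\{(1+c_{\rm buy})z_j,\ (1-c_{\rm sell})z_j\}.$$

Rebalancing $\boldsymbol g$ to a portfolio $\boldsymbol p$ produces the largest affordable multiple of $\boldsymbol p$:

$$\rho_{\boldsymbol p}(\boldsymbol g)=\max\{w\ge0:\phi(w\boldsymbol p-\boldsymbol g)\le0\}\cdot\boldsymbol p.\tag{2.4}$$

The maximum exists because the set is closed, contains $0$, and is bounded above by $|\boldsymbol g|$. Without commissions, $\rho_{\boldsymbol p}(\boldsymbol g)=|\boldsymbol g|\boldsymbol p$. All strategies below start at $\boldsymbol b$, so a commission on the first purchase cancels in (1.1) and is omitted.

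THEOREM 2.2. *For every $\boldsymbol b$, every $\epsilon>0$, and all commission rates, there is a sequential strategy $\tilde{\boldsymbol b}^c$, with complexity linear in $t$ per period, whose ratio $R_k^c[n]$ obeys all the bounds of Theorem 2.1.*

This recovers Theorem 2.2 of Kozat and Singer (2011).

## 3. PROOF AND CONSTRUCTION OF THE PORTFOLIOS

*Proof of Theorem 2.1.* Write $\rho(\boldsymbol g)=|\boldsymbol g|\boldsymbol b$. This map is nondecreasing and positively homogeneous.

**The portfolio.** Let $\boldsymbol h_i[t]$ be the holdings of account $i$ at the start of period $t$, after trading. Initially there is one account, with $\boldsymbol h_0[1]=\boldsymbol b$. At the start of period $t\ge2$, account $i\le t-2$ holds $\boldsymbol g_i=\boldsymbol x[t-1]\circ\boldsymbol h_i[t-1]$. It rebalances the fraction $(i+\epsilon)/(t+\epsilon)$ of these holdings and passes the result to account $i+1$. Thus, with $\boldsymbol g_{-1}=\boldsymbol g_{t-1}=\boldsymbol 0$,

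$$\boldsymbol h_i[t]=\frac{t-i}{t+\epsilon}\,\boldsymbol g_i+\frac{i-1+\epsilon}{t+\epsilon}\,\rho(\boldsymbol g_{i-1}),\qquad0\le i<t.\tag{3.1}$$

Let $\boldsymbol H[t]=\sum_i\boldsymbol h_i[t]$, and invest with $\tilde{\boldsymbol b}[t]=\boldsymbol H[t]/|\boldsymbol H[t]|$, or with $\boldsymbol b$ if $\boldsymbol H[t]=\boldsymbol 0$. This rule is sequential and takes $O(tm)$ operations. The transfers conserve money, so $|\boldsymbol H[t+1]|=\boldsymbol H^T[t]\boldsymbol x[t]$, and therefore

$$W(\boldsymbol x^n\mid\tilde{\boldsymbol b})=\boldsymbol H^T[n]\boldsymbol x[n].$$

**The comparison.** Let $\boldsymbol v[t]$ be the holdings of any SCRP at the start of period $t$, after trading. We claim that if it has rebalanced $i$ times by then,

$$\boldsymbol h_i[t]\ge F(t,i)\,\boldsymbol v[t].\tag{3.2}$$

At $t=1$ both sides equal $\boldsymbol b$. For the inductive step, both terms of (3.1) are nonnegative, so we may keep just one.

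- If the SCRP does not rebalance at $t$, the first term is at least $\frac{t-i}{t+\epsilon}F(t-1,i)\,\boldsymbol v[t]$.
- If it does, the second term is at least $\frac{i-1+\epsilon}{t+\epsilon}F(t-1,i-1)\,\boldsymbol v[t]$, since $\rho$ is nondecreasing and homogeneous.

By (2.1), the coefficient in either case is $F(t,i)$. This proves (3.2), and also shows that $F\le1$. Taking $t=n$ and the inner product with $\boldsymbol x[n]$ gives $R_k[n]\le1/F(n,k)$.

**The first bound.** Since $1+\epsilon/t\le e^{\epsilon/t}\le\big(t/(t-1)\big)^\epsilon$, telescoping gives

$$\prod_{t=l+1}^n(t+\epsilon)\le\frac{n!}{l!}\Big(\frac nl\Big)^\epsilon,\qquad1\le l\le n.\tag{3.3}$$

With $l=1$ we obtain

$$\frac1{F(n,k)}\le\frac{n!\,n^\epsilon}{(n-k)!\,\epsilon^k}\le\frac{n^{k+\epsilon}}{\epsilon^k}.$$

This proves (2.2), even without its term $\ln(1+\epsilon)$.

**The second bound.** Let $k\ge1$. Applying (3.3) with $l=k$ and cancelling the remaining factors in (2.1) gives

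$$\frac1{F(n,k)}\le\frac{k+\epsilon}{\epsilon(1+\epsilon)}\binom nk\Big(\frac nk\Big)^\epsilon.\tag{3.4}$$

It remains to put this in the form (2.3). Set $\delta=1/(1+\epsilon)<1$. The first factor of (3.4) is

$$\frac{k+\epsilon}{\epsilon(1+\epsilon)}=\frac{(1+\epsilon)^2}{\epsilon}\big(\delta^2+(k-1)\delta^3\big)\le\frac{(1+\epsilon)^2}{\epsilon}\,e^{(k-1)\delta^3}.\tag{3.5}$$

For the binomial coefficient, Bernoulli's inequality gives

$$1+\frac{n-k}{i}\le\max\Big\{1,\frac{k\delta}i\Big\}\Big(1+\frac{n-k}{k\delta}\Big)\le\max\Big\{1,\frac{k\delta}i\Big\}\Big(\frac nk\Big)^{1+\epsilon}.$$

Multiply over $i=1,\dots,k$. Since $\sum_{i=1}^k\ln\max\{1,k\delta/i\}=\int_\delta^{k\delta}\frac{\lfloor y\rfloor}{y}\,dy\le(k-1)\delta$, we get

$$\binom nk\le e^{(k-1)\delta}\Big(\frac nk\Big)^{k(1+\epsilon)}.\tag{3.6}$$

Finally, $(1-y)(1+3y^2)=1-y\big(1-3y(1-y)\big)\le1$ on $[0,1]$, so

$$\delta+\delta^3=\int_0^\delta(1+3y^2)\,dy\le\int_0^\delta\frac{dy}{1-y}=\ln\frac{1+\epsilon}\epsilon.\tag{3.7}$$

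Substituting (3.5)–(3.7) into (3.4) yields

$$\frac1{F(n,k)}\le\epsilon\Big(\frac{1+\epsilon}\epsilon\Big)^{k+1}\Big(\frac nk\Big)^{k+(k+1)\epsilon},$$

which proves (2.3). □

*Proof of Theorem 2.2.* Run (3.1) with the map $\rho=\rho_{\boldsymbol b}$ of (2.4), and obtain $\tilde{\boldsymbol b}^c[t]$ by normalizing $\boldsymbol H[t]$ as before. Evaluating $\rho$ means solving a piecewise linear inequality in $w$ with at most $m$ breakpoints. Sorting them gives a cost of $O(tm\log(2m))$ in period $t$.

The function $\phi$ is nondecreasing, positively homogeneous, and subadditive. The first two properties pass to $\rho$ through (2.4). Hence (3.2) holds, with the same proof, for SCRPs that pay commissions.

It remains to check that an investor following $\tilde{\boldsymbol b}^c$ can afford the holdings $\boldsymbol H[t]$. Summing (3.1) over $i$ and using subadditivity gives

$$\phi\big(\boldsymbol H[t]-\boldsymbol x[t-1]\circ\boldsymbol H[t-1]\big)\le\sum_{i=0}^{t-2}\frac{i+\epsilon}{t+\epsilon}\,\phi\big(\rho(\boldsymbol g_i)-\boldsymbol g_i\big)\le0.\tag{3.8}$$

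Let $\boldsymbol G[t]$ be that investor's actual holdings after trading, so that $\boldsymbol G[1]=\boldsymbol H[1]$. If $\boldsymbol G[t-1]\ge\boldsymbol H[t-1]$, then (3.8) and the monotonicity of $\phi$ show that $\boldsymbol H[t]$ is affordable from $\boldsymbol x[t-1]\circ\boldsymbol G[t-1]$. Now $\boldsymbol H[t]$ is a multiple of $\tilde{\boldsymbol b}^c[t]$, and $\boldsymbol G[t]$ is the largest affordable multiple. Hence $\boldsymbol G[t]\ge\boldsymbol H[t]$ for all $t$.

It follows that $W^c(\boldsymbol x^n\mid\tilde{\boldsymbol b}^c)\ge\boldsymbol H^T[n]\boldsymbol x[n]$, and (3.2) gives $R^c_k[n]\le1/F(n,k)$. The estimates of $F$ are unchanged. □

## 4. A NUMERICAL EXAMPLE

We illustrate the construction on a market small enough to follow by hand. Take $\boldsymbol b=(\frac12,\frac12)$, $\epsilon=1$, no commissions, and price relatives $(1,2)$, $(1,\frac12)$, $(1,2)$. Table 4.1 lists the holdings produced by (3.1).

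TABLE 4.1. Account holdings after trading, and final values

| | Account 0 | Account 1 | Account 2 |
|---|---|---|---|
| $t=1$ | $(1/2,\ 1/2)$ | | |
| $t=2$ | $(1/3,\ 2/3)$ | $(1/4,\ 1/4)$ | |
| $t=3$ | $(1/4,\ 1/4)$ | $(5/24,\ 7/48)$ | $(3/32,\ 3/32)$ |
| Final value | $3/4$ | $1/2$ | $9/32$ |

The best SCRPs with $k=0,1,2$ rebalancings earn $3/2$, $3/2$, and $27/16$. The corresponding values of $F(3,k)$ are $1/2$, $1/6$, and $1/6$. Inequality (3.2) therefore guarantees final account values of at least $3/4$, $1/4$, and $9/32$. The guarantee is exact for accounts 0 and 2, each of which is reached by only one path. The investor ends with $49/32$.

## 5. CONCLUSION

The theorems of Kozat and Singer follow from one transfer rule, (3.1), and one invariant, (3.2). The invariant uses only that rebalancing is nondecreasing and homogeneous, which is why it survives proportional commissions. Both wealth-ratio bounds are then elementary estimates of the product (2.1). They hold for the same portfolio, for every $\epsilon>0$, and without advance knowledge of the horizon or the number of rebalancings.
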